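# Skipping Patients Can Lower the Price of Safety: Minimax Regret of Contextual Constrained Dose-Finding Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual constrained clinical trial model of Lee et al. (2020), patients from $S$ subgroups arrive over $T$ rounds. At most $B$ of them are enrolled, and each enrolled patient receives one of $K$ doses. At the end of the trial, the average toxicity probability of the doses given to each subgroup must be at most a threshold, with probability at least $1-\delta$. We assume that the arrival probabilities are known and that the lowest dose is safe by a fixed margin. We determine the minimax efficacy regret for all arrival probabilities and all $S$, $T$, $B$, $K\ge2$ and $\delta\le1/e$, up to factors depending only on the threshold and the margin. With equal arrival rates and $T=B$, the regret has order $\min\{B,\sqrt{SB\max(K,\log(1/\delta))}\}$. A longer horizon lets the trial skip patients, which creates two further regimes. In one, the regret is $\sqrt{SB}\,(K\log(1/\delta))^{1/4}$. In the other, it is $(SK)^{1/3}B^{2/3}$ and does not depend on $\delta$. The upper bound needs no dose-toxicity model. The lower bound holds within the one-parameter model of Lee et al., for a suitable choice of dose levels.

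## 1 INTRODUCTION

A dose-finding trial with several patient subgroups owes each of them a separate safety guarantee, since low toxicity in one subgroup cannot offset high toxicity in another. Toxicity probabilities are never known exactly. A trial that treats a subgroup near the maximum tolerated dose (MTD) must therefore give some of its patients a lower and less effective dose as insurance. With $n$ patients and $L=\log(1/\delta)$, the number of such patients is of order $\min\{n,\sqrt{nL}\}$.

This cost is concave in $n$, so it is cheaper to enrol many patients from a few subgroups than a few patients from many. A trial that may skip patients can exploit this. To learn which subgroups respond, however, it must first sample them widely, and each subgroup it samples needs its own insurance.

Lee et al. (2020) introduced the contextual constrained clinical trial (C3T) model, which combines a budget, a horizon, the option to skip, and a safety constraint for every subgroup. They state a safety guarantee and an instance-dependent regret bound, but no lower bound. This paper determines how small the worst-case regret of a design with their safety guarantee can be, assuming a lowest dose that is known to be safe by a fixed margin.

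Our answer covers arbitrary known arrival probabilities and has no logarithmic gaps. Table 1 gives the case of equal probabilities. Reading down the table, stricter safety is free at first, then costs a fourth root of $L$, may then be free again, and finally costs a square root. The two middle regimes vanish when $T=B$.

**Table 1: Minimax regret with equal arrival rates and $B\ge SK$.** Here $m=\max\{1,SB/T\}$, $L_1=K^{1/3}(B/S)^{2/3}$ and $L_2=K(S/m)^2$. The third range is empty if $L_1>L_2$.

| Range of $L=\log(1/\delta)$ | Order of the minimax regret |
|---|---|
| $1\le L\le K$ | $\sqrt{SKB}$ |
| $K\le L\le\min\{L_1,L_2\}$ | $(KL)^{1/4}\sqrt{SB}$ |
| $L_1\le L\le\sqrt{L_1L_2}$ | $(SK)^{1/3}B^{2/3}$ |
| $L\ge\min\{L_2,\sqrt{L_1L_2}\}$ | $\min\{B,\sqrt{mBL}\}$ |

The rate is attained by a design we call C3T-Commit. It screens the subgroups on a fraction of the budget, commits to a set just large enough to fill the budget, and repays the toxicity risk incurred during screening.

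### 1.1 Related Works

The closest work is Lee et al. (2020), whose treatment of the budget builds on Wu et al. (2015). Shen et al. (2020) study the same safety guarantee for a single population. These papers give instance-dependent regret bounds.

Bandits with unknown cost constraints have a large literature. Pacchiano et al. (2021) constrain the expected cost of the policy in every round, and prove upper and lower bounds in terms of a safety margin. Liu et al. (2021) handle cumulative constraints with virtual queues, and leave open whether their dependence on the number of constraints is sharp. Slivkins et al. (2024) and Ben Yahmed (2026) treat general contextual constraints with $\tilde O(\sqrt T)$ regret and violation. Hou et al. (2023) give instance-dependent bounds involving $\log(1/\delta)$ for a variance constraint. Shahverdikondori et al. (2026) show that choosing contexts can improve simple regret, without a safety constraint. To our knowledge, no earlier work determines the joint dependence of the regret on $\delta$, the horizon and the number of separately protected groups.

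Our design uses several known tools:

- the square-root regularizer (Audibert and Bubeck, 2009; Audibert et al., 2014);
- queue-based multipliers (Neely, 2010);
- recommendation by the empirical distribution of play (Bubeck et al., 2009);
- dependent rounding (Gandhi et al., 2006);
- falling back on a safe action when a certified reserve runs low (Wu et al., 2016).

The first part of our lower bound adapts the argument of Auer et al. (2002). The $B^{2/3}$ regime resembles the rate for bandits with paid observations (Seldin et al., 2014). The new ingredient is the concave cost that safety attaches to every sampled subgroup, and its exact balance against learning.

## 2 CONTEXTUAL CONSTRAINED CLINICAL TRIAL (C3T) MODEL

There are $S$ subgroups, $K\ge2$ doses, a horizon $T$ and an integer budget $1\le B\le T$. In round $t$ one patient arrives. The patient's subgroup $s(t)$ is drawn independently from a known distribution $\pi$ with positive entries. The design either skips the patient, written $I(t)=0$, or gives a dose $I(t)\in\{1,\dots,K\}$. At most $B$ patients may be dosed.

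A patient of subgroup $s$ who receives dose $k$ yields a Bernoulli efficacy $X_t$ with mean $q_{s,k}$ and a Bernoulli toxicity $Y_t$ with mean $p_{s,k}$. Outcomes are independent across patients. A skipped patient yields $X_t=0$ and no information.

Fix an MTD threshold $\zeta\in(0,1)$ and a known margin $\kappa\in(0,\zeta)$. Let $\mathcal M$ be the class of all instances with
$$p_{s,1}\le\zeta-\kappa\quad\text{for every }s.$$
The model of Lee et al., due to O'Quigley et al. (1990), also requires $p_{s,k}=b_k^{a_s}$. Here $b_1<\dots<b_K$ are known numbers determined by the dose levels, and $a_s$ is unknown. We call this the *power model*.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to factors depending only on $\zeta$ and $\kappa$.

## 3 SAFE C3T WITH LIMITED BUDGET

### 3.1 Problem Formulation

Let $0<\delta\le1/e$, $L=\log(1/\delta)$ and $\bar L=\max\{K,L\}$. A design is *$\delta$-safe* on a class if, for every instance in the class and every $s$,
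$$\mathbb P\Big[\sum_{t:\,s(t)=s,\ I(t)\ne0}(p_{s,I(t)}-\zeta)>0\Big]\le\delta. \tag{1}$$
We call this sum the *excess* of subgroup $s$. Condition (1) is the guarantee in Theorem 1 of Lee et al., with the average taken over enrolled patients and their arbitrary tolerance sent to zero.

Some prior knowledge of safety is needed. If all doses could be toxic, (1) would force the probability of enrolling anyone to be at most $S\delta$.

Define the capacities and the feasible allocations by
$$c_s=\min\{\pi_sT,B\},\qquad \mathcal P=\Big\{n\in\mathbb R^S:\ 0\le n_s\le c_s,\ \sum_sn_s\le B\Big\}.$$
Let $v_s$ be the largest mean efficacy of a mixture of doses whose mean toxicity in subgroup $s$ is at most $\zeta$. The regret is
$$R=\mathrm{OPT}-\mathbb E\sum_{t=1}^TX_t,\qquad \mathrm{OPT}=\max_{n\in\mathcal P}\sum_sn_sv_s.$$

Lee et al. analyze the same linear program with the best single safe dose in place of a mixture. Their benchmark is no larger than ours, and the two agree on the instances where we prove lower bounds on regret. Our results therefore hold for both. We omit their minimum-efficacy threshold, which changes nothing below if it is at most $1/2$.

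An oracle that knows the instance and respects the hard budget comes within $\sqrt B$ of $\mathrm{OPT}$. It only has to randomize according to the optimal allocation until the budget runs out.

### 3.2 Addressing the Safety Constraint

The rate is built from two concave functions:
$$h(n)=\min\{n,\sqrt{Ln}\},\qquad g(n)=\min\big\{n,\ K^{1/3}n^{2/3},\ (K\bar L)^{1/4}\sqrt n\big\}.$$
Let $w$ be the smallest number with $\sum_s\min\{c_s,w\}=B$, and put $w_s=\min\{c_s,w\}$. This is the most even allocation of the budget. Define
$$G=\sum_sg(w_s),\qquad H=\max\Big\{\sum_{s\in A}h(c_s):\ \sum_{s\in A}c_s\le B\Big\}. \tag{2}$$

The term $H$ is the cost of insuring the effective subgroups when these are as small as possible. The term $G$ is the cost of finding them.

To see where $g$ comes from, suppose a fraction $\beta$ of the budget is spent on screening. A subgroup with $\beta w$ patients costs about $h(\beta w)$ to insure. Decisions based on these patients lose about $\sqrt{K/(\beta w)}$ per later patient, which is $\sqrt{Kw/\beta}$ per subgroup. For $w\ge K$, the two costs balance, at the value $g(w)$, when $\beta$ equals
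$$\beta_*=\max\big\{\sqrt{K/\bar L},\ (K/w)^{1/3}\big\}. \tag{3}$$

### 3.3 C3T-Commit

Both stages of the design use one learning routine. It takes a set $A$ of subgroups with $\sum_{s\in A}c_s\ge B$, a number $n$ of proposals, and scales $u_s>0$. Put $\rho=B/T$, $\Lambda=2/\kappa$ and $\eta=1/((1+2\Lambda)\sqrt n)$. Write $z_s=\sum_kz_{s,k}$ and
$$\mathcal Z_A=\Big\{z\in[0,1]^{A\times\{1,\dots,K\}}:\ \sum_sz_s=1,\ z_s\le c_s/B\Big\}.$$

**Algorithm 1: Learn$(A,n,u)$.** Set $Q_s=O_s=0$ for all $s\in A$. For $i=1,\dots,n$:

1. Let $z_i$ minimize $\eta\langle z,\sum_{j<i}\hat\ell_j\rangle-2\sum_{s,k}\sqrt{z_{s,k}}$ over $\mathcal Z_A$.
2. When a patient of subgroup $s\in A$ arrives, *propose* dose $k$ with probability $\rho z_{i,s,k}/\pi_s$. Continue until a proposal $(s,k)$ is made.
3. If $s$ is not *blocked*, give dose $k$ and call the patient *regular*. With $\xi=Y-\zeta$, set $r_i=X-\Lambda Q_s\xi/\sqrt{u_s}$. Add $(Q_s+\xi-\sqrt{u_s})_+$ to $O_s$, and then replace $Q_s$ by the projection of $Q_s+\xi$ onto $[0,\sqrt{u_s}]$.
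4. If $s$ is blocked, give dose 1, call the proposal *overridden*, and set $r_i=1$.
5. Set $\hat\ell_{i,s,k}=(1+\Lambda-r_i)/z_{i,s,k}$, and set the other entries of $\hat\ell_i$ to zero.

The probabilities in step 2 sum to at most $c_s/(\pi_sT)\le1$. Each round produces a proposal with probability exactly $\rho$, whatever the past. Given that it does, the proposal has law $z_i$.

Within a run of Learn, let $N_s$ be the number of regular patients of subgroup $s$, and let $V_s$ be the sum of $Y-\zeta$ over them. Define the margin
$$M_s=\sqrt L\,\big(\sqrt{u_s}+N_s/\sqrt{u_s}\big).$$

**Algorithm 2: C3T-Commit.** Let $C_0$ be a sufficiently large constant depending only on $\kappa$. Any patient not dosed by the rules below is skipped.

0. *Prune.* Discard all subgroups with $c_s<2C_0\bar L$. If none remain, stop. If the remaining capacities sum to less than $B$, replace $B$ by the integer part of their sum. Recompute $c_s$, $w$ and $w_s$. If $w<K$, stop.
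1. *Screen.* Put $n_1=\lceil\kappa\beta_*B/64\rceil$ and $\beta=n_1/B$. Run Learn on all remaining subgroups, with $n=n_1$, $u_s=\beta w_s$ and no blocking. Let $\bar z$ be the average of its vectors $z_i$. Assign to subgroup $s$ the *debt*
$$D_s=\big\lceil(\min\{N_s,V_s+M_s\})_+/\kappa\big\rceil,\qquad D=\sum_sD_s.$$
2. *Select.* Draw a random vertex $y$ of $\{n\in\mathcal P:\sum_sn_s=B\}$ with mean $(B\bar z_s)_s$. Let $A$ be its support.
3. *Repay.* From now on, whenever a patient arrives from a subgroup with unpaid debt, give dose 1 and reduce that debt by one.
4. *Commit.* Concurrently with step 3, start a fresh run of Learn on $A$, with $n=B-n_1$ and $u_s=c_s$. Block $s$ while it has unpaid debt or while
$$\kappa F_s<V_s+M_s+1. \tag{4}$$
Here $V_s$ and $M_s$ refer to the new run. The count $F_s$ is the number of *buffer patients*, meaning overridden proposals to $s$ made when $s$ had no unpaid debt. Halt this run after $B-n_1-D$ proposals.

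For step 2, start from $(B\bar z_s)_s$. Repeatedly choose two coordinates strictly between their bounds, and shift mass between them at random, preserving the mean, until one reaches a bound.

### 3.4 Theoretical Analysis

The following results hold for all $S$, $K\ge2$, $\pi$, $1\le B\le T$ and $\delta\le1/e$. The proofs are in the supplementary material.

**Theorem 1.** *C3T-Commit respects the budget and is $\delta$-safe on $\mathcal M$. On every instance in $\mathcal M$, its regret satisfies $R\lesssim G+H$.*

**Theorem 2.** *There are dose levels $b_1<\dots<b_K$, depending only on $\zeta,\kappa,K$ and $B$, with the following property. Every design that is $\delta$-safe on the corresponding power-model instances in $\mathcal M$ has $R\gtrsim G+H$ on one of them. All doses are safe in that instance.*

Thus the minimax regret of $\delta$-safe designs on $\mathcal M$ has order $G+H$.

**Corollary 1.** *If $\pi_s=1/S$ for all $s$, and $m=\max\{1,SB/T\}$, then the minimax regret on $\mathcal M$ has order*
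$$\min\big\{B,\ (SK)^{1/3}B^{2/3},\ (K\bar L)^{1/4}\sqrt{SB}\big\}+\min\big\{B,\sqrt{mBL}\big\}.$$

In the next two statements, safety refers to the class in Theorem 2.

**Corollary 2.** *Let $\pi_s=1/S$ and $L\ge10$. There is an instance with identical subgroups on which the following holds. If a $\delta$-safe design enrols between $B/(4S)$ and $2B/S$ patients from each subgroup, each with probability at least $1/2$, then $R\gtrsim\min\{B,\sqrt{SBL}\}$.*

**Corollary 3.** *Fix $K=2$, $\pi$ and $\rho\in(0,1]$, and let $B=\lfloor\rho T\rfloor$ and $\delta=1/T$. There is one power-model instance, independent of $T$, on which all $\delta$-safe designs have regret $\Omega(\sqrt{T\log T})$. This also holds against an oracle that respects the hard budget.*

## 4 DISCUSSION

### 4.1 The Value of Waiting

Take equal arrival rates and $K\le L\le L_1$. By Corollary 1, the regret falls as $T/B$ grows from $1$ to about $\min\{S,\sqrt{L/K}\}$, and its order is constant afterwards. Lee et al. observed saturation in $T/B$ in their simulations. Corollary 1 locates the saturation point for worst-case regret.

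Corollary 2 shows what this gain requires. Whenever the minimax rate is much smaller than $\min\{B,\sqrt{SBL}\}$, an optimal design must enrol identical subgroups unequally.

### 4.2 Consequences for C3T-Budget-E

For $\delta=1/T$, Theorem 3 of Lee et al. states regret $O(\sqrt T)$ for their design C3T-Budget-E. By Corollary 3, no design can combine that bound with (1) on all power-model instances. The example has a dose exactly at the threshold, where a constant in their proof diverges. It does not rule out bounds that depend on a positive distance from the threshold.

### 4.3 Limitations

Condition (1) concerns true toxicity probabilities at the end of the trial. We make no claim about observed toxicity rates, interim safety or recommendation error. The dependence on $\kappa$ is not optimized. For $K>2$, the lower bound places the upper $K-1$ dose levels close together, and well-separated levels may allow a better dependence on $K$.

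## 5 CONCLUSION

With known arrival probabilities and a lowest dose that is safe by a fixed margin, the minimax regret of a safe C3T design has order $G+H$. One term pays for insuring the subgroups worth treating, and the other pays for finding them. The option to skip lets a trial limit how many patients the search must insure. This produces the fourth-root regime and the plateau in Table 1.

---

# Supplementary Material

## A PRELIMINARIES

Call a subgroup *rare* if $c_s<w$ and *common* otherwise. The rare capacities sum to at most $B$. Put
$$g_0(n)=\min\{n,\sqrt{Kn}\},\qquad G_0=\sum_sg_0(w_s),\qquad W=\sum_s\sqrt{w_s}.$$
The definitions give
$$g_0\le g\le\max\{g_0,h\},\qquad g(n)=n\ \text{ for }n\le K,\qquad g(w)=\sqrt{Kw/\beta_*}\ \text{ for }w\ge K. \tag{5}$$
Since $w_s\le w$, we also have $B/\sqrt w\le W$.

**Lemma 1.** *If $f$ is concave and nondecreasing, then $(w_s)$ maximizes $\sum_sf(n_s)$ over $\mathcal P$.*

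*Proof.* Let $\lambda\ge0$ be a supergradient of $f$ at $w$. Then $f(n_s)\le f(w_s)+\lambda(n_s-w_s)$ for every $s$. For common $s$ this is the supergradient inequality. For rare $s$ it follows from concavity and $n_s\le w_s<w$. Now sum over $s$. ∎

In particular, if $\sum_{s\in A}c_s\le B$, then $\sum_Ag(c_s)\le G$ and $\sum_Ag_0(c_s)\le G_0$.

We use the following standard consequence of the chain rule for relative entropy and Pinsker's inequality. Suppose two instances differ only in one efficacy mean, which is $1/2$ in the first and $1/2+\varepsilon$ in the second, with $\varepsilon\le1/4$. Suppose also that efficacy and toxicity outcomes are independent. If that subgroup-dose pair is sampled $n$ times in expectation under the first instance, the laws of the history satisfy
$$\mathrm{TV}\le\varepsilon\sqrt{2n}. \tag{6}$$
This holds for histories stopped at a stopping time. It also holds when the other parameters are drawn from a common prior.

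## B PROOF OF THEOREM 1

In this section $C$ denotes constants depending only on $\kappa$.

### B.1 Pruning

Discarding subgroups lowers $\mathrm{OPT}$ by at most $x$, the minimum of $B$ and their total capacity. Some subset $A$ of them has total capacity in $[x/2,B]$. To find it, take all of them if they fit. Otherwise take one with capacity at least $B/2$ if there is one, or else add them until the total reaches $B/2$. For $s\in A$,
$$c_s\le2C_0\min\{c_s,\bar L\}\le2C_0\big(g(c_s)+h(c_s)\big).$$
Hence $x\le4C_0(G+H)$.

Rounding down the budget lowers $\mathrm{OPT}$ by at most $1\le G$, and lowers each capacity by less than one. Neither operation increases $G$, by Lemma 1. Neither increases $H$, because the budget changes only when all remaining subgroups fit within the original budget. If afterwards $w<K$, then $G=B$ for the pruned problem, and enrolling nobody meets the bound.

It therefore suffices to treat the pruned problem, in which
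$$c_s\ge C_0\bar L\ \text{ for all }s,\qquad w\ge K,\qquad\sum_sc_s\ge B.$$
From now on $S$ counts the remaining subgroups. We have $S\le G$ and $\sqrt B\le W\le G$. For large $C_0$,
$$n_1\le\kappa B/32,\qquad\beta\asymp\beta_*.$$
The second relation uses $\beta_*B\ge\beta_*w\ge1$.

### B.2 The Learning Routine

For the analysis, let arrivals continue beyond round $T$ and let both runs of Learn finish, ignoring the halt in step 4. We call this the *extended trial*. The actual trial agrees with it until round $T$ or the halt, whichever comes first.

For a run of Learn, put $\Phi=\sum_{s\in A}\sqrt{u_s}$ and $O=\sum_sO_s$. Let $N_{\rm ov}$ be the number of overridden proposals. Let $\mathrm{OPT}(A)$ be the benchmark restricted to $A$.

**Lemma 2.** *Suppose that the blocked set in each round is determined by earlier rounds, and that*
$$n\sum_{s\in A}z_s/\sqrt{u_s}\le2\Phi\quad\text{for all }z\in\mathcal Z_A. \tag{7}$$
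*Then $V_s\le\sqrt{u_s}+O_s$ at all times. At the end of the run, $\mathbb E\sum_sM_s\le3\sqrt L\,\Phi$ and*
$$\mathbb E\Big[\sum_{\rm regular}X+N_{\rm ov}-\Lambda O\Big]\ge\frac nB\mathrm{OPT}(A)-C\sqrt K\,\Phi. \tag{8}$$

*Proof.* **Queues.** Consider one update from $Q$ to $Q'$, with increment $\xi$ and overflow $o=(Q+\xi-\sqrt{u_s})_+$. Then
$$Q'\ge Q+\xi-o,\qquad Q'^2\le(Q+\xi)^2-2\sqrt{u_s}\,o.$$
Summing the first inequality gives the bound on $V_s$. Summing the second, with $|\xi|\le1$, gives $\sum Q\xi\ge\sqrt{u_s}\,O_s-N_s/2$.

By (7), $\mathbb E\sum_sN_s/\sqrt{u_s}\le2\Phi$. This proves the bound on the margins, and it also gives
$$\mathbb E\sum_ir_i\le\mathbb E\Big[\sum_{\rm regular}X+N_{\rm ov}-\Lambda O\Big]+\Lambda\Phi. \tag{9}$$

**Proposals.** By Cauchy–Schwarz, the AM–GM inequality and (7), every $z\in\mathcal Z_A$ satisfies
$$\sum_{s,k}\sqrt{z_{s,k}}\le\sqrt{K/n}\sum_s\sqrt{nz_s}\le J:=2\sqrt{K/n}\,\Phi.$$
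The iterates $z_i$ have positive entries, because $\mathcal Z_A$ contains a positive vector and the regularizer has infinite slope at zero.

The regularizer has Bregman divergence $\Delta(z',z)=\sum(\sqrt{z'}-\sqrt z)^2/\sqrt z$, where the sum is over coordinates. Telescoping the minimal values in step 1 gives, for any $z^*\in\mathcal Z_A$,
$$\sum_i\langle z_i-z^*,\hat\ell_i\rangle\le\frac{2J}\eta+\sum_i\Big[\langle z_i-z_{i+1},\hat\ell_i\rangle-\frac{\Delta(z_{i+1},z_i)}\eta\Big].$$
For $a>0$ and $b,\ell\ge0$,
$$(a^2-b^2)\ell-\frac{(a-b)^2}{\eta a}\le2a(a-b)\ell-\frac{(a-b)^2}{\eta a}\le\eta a^3\ell^2.$$
So the $i$th bracket is at most $\eta\sum_{s,k}z_{i,s,k}^{3/2}\hat\ell_{i,s,k}^2$. Since $0\le1+\Lambda-r_i\le1+2\Lambda$, its expectation is at most $\eta(1+2\Lambda)^2J$. Therefore
$$\mathbb E\sum_i\langle z_i-z^*,\hat\ell_i\rangle\le3(1+2\Lambda)J\sqrt n\le C\sqrt K\,\Phi. \tag{10}$$

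**Comparator.** Choose an optimal allocation on $A$ that uses the whole budget. Let $z^*$ be this allocation divided by $B$, with the optimal dose mixture in each subgroup.

Condition on the round in which proposal $i$ occurs and on all earlier rounds. The proposal then has law $z_i$, while the queues and the blocked set are fixed. So $\hat\ell_i$ is unbiased for the conditional mean loss.

In an unblocked subgroup, the optimal mixture has mean reward at least $v_s$, since its mean toxicity is at most $\zeta$ and $Q_s\ge0$. In a blocked subgroup, the reward is $1\ge v_s$. Thus (10) gives $\mathbb E\sum_ir_i\ge(n/B)\mathrm{OPT}(A)-C\sqrt K\Phi$. Together with (9), this proves (8). ∎

### B.3 Budget and Safety

We have $D_s\le2N_s/\kappa$, so $D\le2n_1/\kappa\le B-n_1$. The number of patients dosed is at most $n_1+(B-n_1-D)+D=B$.

Fix a subgroup $s$ and one of the two runs. By Hoeffding's lemma, $\exp(\lambda\sum(p-Y)-\lambda^2N_s/8)$ is a supermartingale, where the sum is over the regular patients of $s$. Take $\lambda=8\sqrt{L/u_s}$. Ville's inequality shows that, with probability at least $1-\delta^8$,
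$$\sum_{\rm regular}(p-\zeta)\le V_s+M_s\quad\text{throughout the run}. \tag{11}$$

Suppose (11) holds in both runs. The screening excess is also at most $N_s$, so it is at most $\kappa D_s$. Paying the debt cancels it.

Now consider the excess of the regular and buffer patients in the second run. It starts at zero. Just before any regular patient, it is at most $V_s+M_s-\kappa F_s\le-1$, because (4) fails. A regular patient adds at most one, and buffer patients lower it. Hence it is never positive.

It remains to show that the debt is paid by round $T$. Consider three events.

1. Screening ends within the first $\lfloor T/2\rfloor$ rounds. The number of proposals available in these rounds is binomial with mean at least $B/3$, while $n_1\le B/32$.
2. Screening enrols at most $\kappa c_s/8$ patients of subgroup $s$. Their number is dominated by a binomial variable with mean $n_1c_s/B\le\kappa c_s/32$.
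3. At least $c_s/4$ patients of subgroup $s$ arrive in the last $\lceil T/2\rceil$ rounds. Their number is binomial with mean at least $c_s/2$.

Since $B\ge c_s\ge C_0L$, Chernoff's bound shows that each event fails with probability at most $\delta^8$ when $C_0$ is large. On their intersection, $D_s\le c_s/4$ and the debt is paid. The total failure probability is at most $5\delta^8\le\delta$.

### B.4 Regret

**Screening.** Here $\Phi=\sqrt\beta\,W$. Condition (7) holds because
$$n_1\sum_s\frac{z_s}{\sqrt{\beta w_s}}\le\sqrt\beta\Big(\sum_{\rm rare}\sqrt{c_s}+\frac B{\sqrt w}\Big)\le2\sqrt\beta\,W.$$
By (8), the expected efficacy of this run is at least $\beta\,\mathrm{OPT}-C\sqrt{K\beta}\,W$.

Linear programming duality gives $\mu_s\ge0$ with $q_{s,k}\le v_s+\mu_s(p_{s,k}-\zeta)$ for all $k$. Taking $k=1$ shows that $\mu_s\le1/\kappa$. Using $V_s\le\sqrt{u_s}+O_s$, we get
$$\mathbb E\sum X\le\sum_sv_s\,\mathbb EN_s+(\Phi+\mathbb EO)/\kappa.$$
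Now $\mathbb EN_s=n_1\mathbb E\bar z_s$ and $\Lambda=2/\kappa$, so (8) yields
$$\beta\,\mathbb E\Big[\mathrm{OPT}-B\sum_sv_s\bar z_s\Big]+\frac{\mathbb EO}\kappa\le C\sqrt{K\beta}\,W. \tag{12}$$
Both terms on the left are nonnegative, since $(B\bar z_s)_s\in\mathcal P$. The bound on $\mathbb EO$, Lemma 2 and $D\le2n_1/\kappa$ give
$$\mathbb ED\lesssim\min\big\{\beta B,\ S+\sqrt{\bar L\beta}\,W\big\}. \tag{13}$$

**Selection.** The vertex $y$ is feasible and supported on $A$. By (12),
$$\mathbb E\,\mathrm{OPT}(A)\ge\mathbb E\sum_sv_sy_s\ge\mathrm{OPT}-C\sqrt{K/\beta}\,W. \tag{14}$$
At most one coordinate of $y$ lies strictly between its bounds. So $A$ consists of a set of total capacity at most $B$ and at most one further subgroup. Since $c_s\ge\bar L$,
$$(\sqrt K+\sqrt L)\sum_{s\in A}\sqrt{c_s}\le\sum_{s\in A}\big(g(c_s)+h(c_s)\big)\le2(G+H). \tag{15}$$

**Commitment.** Condition on the first run and on $A$. Now $\Phi=\sum_A\sqrt{c_s}$, and (7) holds because $nz_s\le c_s$. We have $N_{\rm ov}\le D+\sum_sF_s$.

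Apply (4) at the last buffer patient of subgroup $s$. Since $O_s$ and $M_s$ are nondecreasing, their final values satisfy
$$\kappa F_s\le2+\sqrt{c_s}+O_s+M_s.$$
Hence $\mathbb E\sum_sF_s\le(\mathbb EO+6\sqrt L\,\Phi)/\kappa$. The overflow term is absorbed by $\Lambda O$ in (8). By (15), the regular patients of this run have expected total efficacy at least
$$(1-\beta)\,\mathrm{OPT}(A)-D-C(G+H).$$

**Total.** The actual trial omits at most $D+(B-N)_+$ proposals of the extended trial, where $N\sim\mathrm{Bin}(T,\rho)$. Also $\mathbb E(B-N)_+\le\sqrt B\le G$. Combining the two runs with (14) gives
$$R\lesssim G+H+\mathbb ED+U,\qquad U=\sqrt{K/\beta_*}\,W.$$

If $\beta_*=\sqrt{K/\bar L}$, then $\sqrt{\bar L\beta_*}\,W=U$. If $\beta_*=(K/w)^{1/3}$, then $\beta_*B=\sqrt{K/\beta_*}\,B/\sqrt w\le U$. In both cases, (13) gives $\mathbb ED\lesssim S+U$.

Finally, each common subgroup contributes $g(w)$ to $U$, by (5). Since $K/\beta_*\le\bar L$, each rare subgroup contributes at most $\sqrt{\bar Lc_s}\le g(c_s)+h(c_s)$. Thus $U\le G+H$, which proves the theorem. ∎

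## C PROOF OF THEOREM 2

Put $b_1=(\zeta-\kappa)/2$ and $d=(\zeta/4)\log(1/\zeta)$, so that $d<1$. There is a constant $C_1=C_1(\zeta,\kappa)$ such that
$$\chi^2\big(\mathrm{Ber}(b)\,\|\,\mathrm{Ber}(b^{1-\tau})\big)\le C_1\tau^2\quad\text{for }b\in[b_1,\zeta],\ \tau\in[0,1/2].$$
Fix $\tau_1\in(0,1/2]$ so small that
$$b_1^{1-\tau_1}\le\zeta-\kappa,\qquad4C_1\tau_1^2\le1,\qquad d\tau_1\le\zeta/2.$$
Choose $b_2<\dots<b_K=\zeta$ in $[\zeta-d\tau_1/B,\zeta]$.

We use power-model instances with $a_s\in[1-\tau_1,1]$ and independent efficacy and toxicity outcomes. They belong to $\mathcal M$. Regret is evaluated only when every $a_s=1$, in which case all doses are safe.

Fix a $\delta$-safe design, and let $R^*$ be its largest regret on these instances. In this section, $N_s$ counts all enrolled patients of subgroup $s$, and $N_{s,k}$ counts those given dose $k$.

### C.1 The Cost of Insuring One Subgroup

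**Lemma 3.** *Let $c_*=d\tau_1/2$. On any instance with $a_s=1$, for every real $n>0$ and integer $j\ge1$,*
$$\mathbb EN_{s,1}\ge c_*h(n)\Big(\mathbb P[n\le N_s\le2^jn]-je^{-L/4}\Big). \tag{16}$$
*The same holds for mixtures of such instances.*

*Proof.* Let $E=\{n\le N_s\le2n,\ N_{s,1}<c_*h(n)\}$. We show that $\mathbb P[E]\le e^{-L/4}$. We may assume $n\le B$, since otherwise $E$ is empty.

Put $\tau=\tau_1h(n)/n$, which lies in $[\tau_1/B,\tau_1]$. Let $\mathbb P'$ be the law when $a_s$ is changed to $1-\tau$. For $k\ge2$,
$$b_k^{1-\tau}\ge b_k+b_k\tau\log(1/\zeta)\ge\zeta-d\tau_1/B+2d\tau\ge\zeta+d\tau.$$
On $E$, the excess under the new instance is therefore at least
$$d\tau(N_s-N_{s,1})-N_{s,1}\ge d\tau n-2N_{s,1}>0.$$
Safety gives $\mathbb P'[E]\le e^{-L}$.

Let $Z$ be the likelihood ratio of $\mathbb P$ to $\mathbb P'$ for the toxicities of the first $\min\{N_s,\lfloor2n\rfloor\}$ patients of subgroup $s$. On $E$, this is the likelihood ratio of the whole history. Each factor has conditional second moment at most $1+C_1\tau^2$. Since $n\tau^2\le\tau_1^2L$,
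$$\mathbb E'Z^2\le e^{2nC_1\tau^2}\le e^{L/2}.$$
Cauchy–Schwarz gives $\mathbb P[E]=\mathbb E'[Z\mathbf 1_E]\le e^{-L/4}$.

Apply this bound at $n,2n,\dots,2^{j-1}n$. As $h$ is nondecreasing,
$$\mathbb P[n\le N_s\le2^jn]\le je^{-L/4}+\mathbb P[N_{s,1}\ge c_*h(n)].$$
Markov's inequality proves (16). The statement for mixtures follows by linearity. ∎

### C.2 Known Effective Subgroups

**Lemma 4.** *Suppose $L\ge10$, $\sum_{s\in A}c_s\le B$, and $c_s\ge16$ for $s\in A$. Let doses $2,\dots,K$ have efficacy one in the subgroups of $A$, and let all other efficacies be zero. Then $R\gtrsim\sum_{s\in A}h(c_s)$.*

*Proof.* Let $\bar N_s$ be the minimum of $B$ and the number of arrivals from $s$. Then $N_s\le\bar N_s$ and $\mathbb E\bar N_s\le c_s$. Since $\mathrm{OPT}=\sum_Ac_s$,
$$R\ge\sum_{s\in A}\mathbb E\big[\bar N_s-N_s+N_{s,1}\big].$$
Chebyshev's inequality gives $\mathbb P[c_s/2\le\bar N_s\le2c_s]\ge3/4$. So one of two cases holds for each $s\in A$.

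- With probability at least $1/4$, both $\bar N_s\ge c_s/2$ and $N_s<c_s/4$. Then $\mathbb E[\bar N_s-N_s]\ge c_s/16\ge h(c_s)/16$.
- With probability at least $1/2$, $c_s/4\le N_s\le2c_s$. Then (16), with $j=3$ and $3e^{-L/4}\le1/4$, gives $\mathbb EN_{s,1}\ge c_*h(c_s)/16$. ∎

### C.3 Unknown Effective Subgroups

Choose a set $\mathcal K'$ of candidate doses and gaps $\varepsilon_s\in[0,1/4]$. Candidate doses have efficacy $1/2$, and other doses have efficacy zero. Independently, make each subgroup *special* with probability $w_s/(4c_s)\le1/4$. In a special subgroup, raise the efficacy of a uniformly chosen candidate dose by $\varepsilon_s$.

Write $\mathbb P_{s,0}$ for the law given that $s$ is not special, and $\mathbb P_{s,k}$ for the law given that its raised dose is $k$. Put
$$x_s=\frac1{|\mathcal K'|}\sum_{k\in\mathcal K'}\mathbb E_{s,k}N_{s,k},\qquad n_s=\mathbb E_{s,0}N_s.$$
Then $n_s\le c_s$. Since $\mathbb EN_s\ge\frac34n_s$, we also have $\sum_sn_s\le4B/3$.

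We first bound the benchmark. Let $\Sigma$ be the total special capacity, and let $\Sigma_{-s}$ omit subgroup $s$. Allocate to each special subgroup
$$c_s\min\{1,B/\Sigma\}\ge c_s\frac B{B+\Sigma_{-s}}\ge c_s(1-\Sigma_{-s}/B).$$
Fill the rest of the budget at efficacy at least $1/2$. The variable $\Sigma_{-s}$ is independent of whether $s$ is special, and it has mean at most $B/4$. Hence
$$\mathbb E\,\mathrm{OPT}\ge\frac B2+\frac34\sum_s\frac{w_s\varepsilon_s}4.$$
Subtracting the efficacy of the design gives
$$R^*\ge\sum_s\frac{w_s\varepsilon_s}4\Big(\frac34-\frac{x_s}{c_s}\Big)+\frac12\mathbf 1\{1\notin\mathcal K'\}\sum_s\mathbb EN_{s,1}. \tag{17}$$

**Lemma 5.** *$R^*\gtrsim G_0$.*

*Proof.* Let all doses be candidates, and take $\varepsilon_s=\frac1{32}\min\{1,\sqrt{K/w_s}\}$. Then $\sum_sw_s\varepsilon_s=G_0/32$.

The count $N_{s,k}$ lies in $[0,B]$. It also has the same mean as $\pi_s\sum_t\phi_t\in[0,\pi_sT]$, where $\phi_t$ is the probability, given the past, that the design would give dose $k$ to a patient of $s$ in round $t$. So its mean changes by at most $c_s\,\mathrm{TV}$ between two laws. By (6) and Jensen's inequality,
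$$\frac{x_s}{c_s}\le\frac1K+\varepsilon_s\sqrt{2n_s/K}\le\frac12+\frac{\sqrt2}{32}\sqrt{n_s/w_s}.$$

For rare $s$, we have $n_s\le w_s$. The common subgroups all have the smallest gap, say $\varepsilon$, so
$$\sum_{\rm common}w\varepsilon\sqrt{n_s/w}\le\frac\varepsilon2\sum_{\rm common}(w+n_s)\le\frac76\varepsilon B\le\frac76\sum_sw_s\varepsilon_s.$$
Since $\frac{\sqrt2}{32}\cdot\frac{13}6<\frac18$, inequality (17) gives $R^*\ge\frac1{32}\sum_sw_s\varepsilon_s$. ∎

The next lemma gives the fourth root and the plateau. A design that samples the subgroups lightly misses the special ones. A design that samples them heavily must insure the others.

**Lemma 6.** *There is a constant $\beta_1=\beta_1(\zeta,\kappa)\in(0,1)$ with the following property. Let $S'$ be the number of common subgroups. If $w\ge K$, $\beta_*\le\beta_1$ and $S'w\ge B/2$, then $R^*\gtrsim S'g(w)$.*

*Proof.* Since $\beta_*<1$, we have $\bar L=L$. By (3), $\beta_*^2\ge K/L$ and $\beta_*^3\ge K/w$. These inequalities give
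$$h(\beta_*w)\ge\sqrt{Kw/\beta_*}=g(w).$$

Fix $C_2\ge32$ with $16c_*\sqrt{C_2}\ge1$, and require $\beta_1\le1/(16C_2)$. Put
$$n_*=\Big\lceil\frac{C_2\beta_*w}K\Big\rceil,\qquad\varepsilon=\frac1{16\sqrt{n_*}},\qquad n_0=\frac{(K-1)n_*}{16}.$$
As $\beta_*w/K\ge1$, we have $n_*\le2C_2\beta_*w/K$. Consequently,
$$n_*\le w/16,\qquad n_0\ge\beta_*w,\qquad g(w)\lesssim w\varepsilon\le c_*g(w)\le c_*h(n_0). \tag{18}$$

Take $\mathcal K'=\{2,\dots,K\}$. Use the gap $\varepsilon$ for common subgroups and zero for rare ones. Fix a common subgroup $s$.

After $N_{s,k}$ reaches $n_*$, the expected number of further patients of $s$ is at most $c_s$. Applying (6) to the history stopped at that time gives
$$\mathbb E_{s,k}N_{s,k}\le n_*+c_s\,\mathbb P_{s,k}[N_{s,k}\ge n_*]\le n_*+c_s\Big(\mathbb P_{s,0}[N_{s,k}\ge n_*]+\frac{\sqrt2}{16}\Big).$$
If $N_s<n_0$, then fewer than one sixteenth of the candidate doses reach $n_*$ patients. Averaging over $k$ therefore yields
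$$\frac{x_s}{c_s}\le\frac1{16}+\frac{\sqrt2}{16}+\frac1{16}+\mathbb P_{s,0}[N_s\ge n_0]\le\frac14+\mathbb P_{s,0}[N_s\ge n_0]. \tag{19}$$

Let $j=\lceil\log_2(32/\beta_*)\rceil$, so that $2^jn_0\ge32w$. Since $L\ge\beta_*^{-2}$, we can choose $\beta_1$ so small that $je^{-L/4}\le1/6$. By Lemma 3, (18) and $N_{s,1}\ge0$,
$$\mathbb E_{s,0}N_{s,1}\ge w\varepsilon\Big(\mathbb P_{s,0}[N_s\ge n_0]-\mathbb P_{s,0}[N_s>32w]-\frac16\Big). \tag{20}$$

We have $\frac12\mathbb EN_{s,1}\ge\frac14\mathbb E_{s,0}N_{s,1}$. Substitute (19) and (20) into (17). The terms $\mathbb P_{s,0}[N_s\ge n_0]$ cancel, leaving
$$R^*\ge\frac{w\varepsilon}4\sum_{\rm common}\Big(\frac13-\mathbb P_{s,0}[N_s>32w]\Big).$$
By Markov's inequality, these probabilities sum to at most $(4B/3)/(32w)\le S'/12$. Hence $R^*\ge S'w\varepsilon/16\gtrsim S'g(w)$. ∎

### C.4 Combining the Bounds

If $L<10$, then $h\le\sqrt{10}\,g_0$, so $H\lesssim G_0$. Otherwise, take a set attaining $H$. Its members with $c_s<16$ satisfy $h(c_s)\le4g_0(c_s)$, and Lemma 4 applies to the rest. With Lemma 5, both cases give
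$$R^*\gtrsim G_0+H.$$

By (5), the rare subgroups contribute at most $G_0+H$ to $G$. The common subgroups contribute $S'g(w)$, which we bound in three cases.

- If $w<K$ or $\beta_*>\beta_1$, then $g(w)\lesssim g_0(w)$. So $S'g(w)\lesssim G_0$.
- If $S'w<B/2$, the rare capacities sum to more than $S'w$. Since $g(n)/n$ is nonincreasing, $S'g(w)\le\sum_{\rm rare}g(c_s)\le G_0+H$.
- Otherwise, Lemma 6 applies.

Thus $R^*\gtrsim G+H$. ∎

## D PROOFS OF THE COROLLARIES

**Corollary 1.** Here $w=B/S$ and every capacity equals $B/m$. So $G=Sg(B/S)$, which is the first term. Also $H=\lfloor m\rfloor h(B/m)\asymp\min\{B,\sqrt{mBL}\}$. Comparing the terms gives Table 1. ∎

**Corollary 2.** In every subgroup, take $a_s=1$, give dose 1 efficacy zero, and give the other doses efficacy one. Then $\mathrm{OPT}=B$ and $R\ge\sum_s\mathbb EN_{s,1}$. Lemma 3, with $n=B/(4S)$ and $j=3$, gives $R\gtrsim Sh(B/S)=\min\{B,\sqrt{SBL}\}$. ∎

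**Corollary 3.** For $K=2$, the dose levels are $(b_1,\zeta)$ and do not depend on $B$. Apply Lemma 4 with $A=\{1\}$. Since $c_1$ grows linearly in $T$, the regret is $\Omega(h(c_1))=\Omega(\sqrt{T\log T})$. Replacing $\mathrm{OPT}$ by the value of the oracle from Section 3.1 subtracts at most $\sqrt B$. ∎
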